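\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\err}{\operatorname{err}}

\title{Surrogate Random Forest: Consistency, Privacy-Preservation\\ and the Accuracy of Breiman's Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a forest be consistent, differentially private, and as accurate as Breiman's random forest (RF)? We prove that, asymptotically and in every fixed dimension, it can. We construct a pure $\epsilon$-differentially private generator that turns $n$ records into $n$ synthetic records in near-linear time. When the standard RF is trained on them, with bootstrap samples and exact greedy Gini splits, its prediction at each point has the same distribution as on the real data, up to a factor $1+o(1)$ and an additive error smaller than every power of $n$. The same is true of its excess risk. This holds for every strictly positive H\"older joint density, of any positive exponent, and for any leaf size. The depth, the number of trees and $1/\epsilon$ may grow as small powers of $n$. A private safeguard then makes the classifier universally consistent without losing this accuracy.
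\end{abstract}

\section{Introduction}

Breiman's random forest (RF) \cite{breiman} is a standard classifier for tabular data, but it lacks two desirable properties. It is not always \emph{consistent} \cite{bdl}, and it does not preserve the \emph{privacy} of its training records. The usual way to obtain either property is to change how the trees are grown. One then no longer knows whether the accuracy of the original method survives.

Li et al.\ \cite{mrf} proposed the multinomial random forest (MRF) to obtain consistency, privacy and the accuracy of the RF together. Their results leave two gaps. The comparison with the RF is experimental. Moreover, their consistency theorem sends a parameter $B_3$ to infinity, whereas their privacy theorem sets $B_3=\epsilon/t$ for $t$ trees, so the two do not apply together at a fixed budget $\epsilon$. The first gap is the harder one. The risk of the RF is unknown for general distributions, so it cannot be matched by proving a convergence rate.

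Can one match a risk without knowing it? We do so by leaving the learning algorithm alone and replacing its input. The surrogate random forest (SRF) trains the standard RF on a private synthetic set $\D'$ of the same size $n$ as the real set $\D$. Write $\mathcal E$ for expected excess risk over the Bayes classifier. For positive H\"older densities, and forests whose depth and number of trees are at most a small power of $n$, we prove that
\[
\mathcal E(\text{RF on }\D')=\bigl(1+O(n^{-\kappa})\bigr)\,\mathcal E(\text{RF on }\D)+O(n^{-A})\qquad\text{for every }A,
\]
where $\kappa>0$. Thus privacy changes neither the rate of the RF nor its leading constant, on any distribution of this class where that rate is polynomial or slower.

Accurate counts alone do not prove this. One record can change a greedy split and everything below it, and a leaf may hold a single record. We therefore compare probability laws, and make no attempt to reproduce the trees grown on $\D$. We show that the prediction at a point can be recovered from a small number of adaptively chosen thresholds, and that no observer with so few thresholds can tell the laws of $\D$ and $\D'$ apart.

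We make three contributions: \textbf{1)} a near-linear-time private generator whose output is indistinguishable from a real sample under adaptive binning (Theorem~\ref{th:probe}); \textbf{2)} a proof that the exact greedy RF has the same prediction law on this output as on real data (Theorem~\ref{th:main}); \textbf{3)} an efficient classifier that is private, universally consistent, and asymptotically at least as accurate as the RF on the above class (Theorems~\ref{th:cons} and~\ref{th:priv}).

\section{Related Work}

\subsection{Consistent Random Forests}
Consistent variants of the RF have been obtained by randomizing splits and by separating the records that choose splits from those that label leaves \cite{bdl,denil,brf,mrf}. For greedy splits, consistency is known under conditions such as additivity \cite{sbv,kt} or sufficient impurity decrease \cite{chi}. Deep forests can be inconsistent even for simple distributions \cite{csw}. Imitating the RF therefore cannot give consistency by itself, which is why the SRF includes a safeguard. Our comparison does not assume that the RF is consistent.

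\subsection{Privacy-Preservation}
Private forests have used noisy greedy splits \cite{fs,mrf} or data-independent splits \cite{jpw}. Private greedy trees have error guarantees under a weak learning assumption \cite{wdb}. The recent Lumberjack method \cite{lumber} privately prunes deep random trees and improves on earlier forests experimentally. Private histogram rules are universally consistent \cite{bb}. We know of no published theorem that matches the risk of the RF with a private forest.

Subsample-and-aggregate \cite{nrs} privatizes arbitrary algorithms, and loses nothing to first order for a broad class of asymptotically normal statistics \cite{smith}. Other generic methods release a single statistic \cite{lrss,blms}, or release predictions and use public unlabeled data to form a model \cite{btt}. Afzali et al.\ \cite{afzali} run a non-private learner on private synthetic data in order to learn distributions in total variation. Our goal is to release a whole classifier efficiently, with no public data and no loss of sample size.

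Several ingredients come from earlier work. Noisy histograms were studied in \cite{wz}, and Haar expansions for private range counts in \cite{xwg}. Correcting a synthetic sample so that its statistics agree with the real ones is the idea of Awan and Cai \cite{awan} in parametric models, and a related idea appears in sample amplification \cite{amplify}. Our passage from fixed to adaptive grids is Patarin's comparison of transcripts \cite{patarin}. The search for a greedy split is inspired by the optimization of a Brownian path with few queries \cite{gvm} and by isolation arguments in smoothed analysis \cite{bv}. The safeguard uses the max-information argument of \cite{dfh}.

Let $\D=((X_i,Y_i))_{i=1}^n$ consist of i.i.d.\ records from a law $P$ on $\mathcal Z=[0,1]^d\times\{1,\dots,K\}$.

\begin{definition}[Differential privacy \cite{dmns}]
A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(\D)\in O]\le e^\epsilon\Pr[\mathcal M(\widetilde\D)\in O]$ for every event $O$ and all datasets $\D,\widetilde\D$ that differ by replacing one record.
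\end{definition}

We use the Laplace mechanism \cite{dmns}: if one replacement changes a vector by at most $s$ in $\ell_1$ norm, then adding independent Laplace noise of scale $s/\epsilon$ to its entries is $\epsilon$-differentially private.

\section{Surrogate Random Forests}

The method takes a budget $\epsilon$ and a number $\alpha\in(0,1]$, which serves as a lower bound on the H\"older exponent. Put
\[
\beta=\frac{\alpha}{4d},\qquad \kappa=\frac{\beta^2}{50},\qquad u=n^\kappa,\qquad \rho=u^{-50}=n^{-\beta^2}.
\]
Integrals over $\mathcal Z$ use Lebesgue measure times counting measure. A \emph{box} $R$ is a product of $d$ intervals and a single label, and $|R|$ is its volume. For a list of records $S$, let $S(R)$ be the number of them in $R$.

\subsection{Training Set Partition}
Let $n_2=\min(n-1,\lceil nu^{-6}\rceil)$ and $n_1=n-n_2$. The first $n_1$ records form $\D_1$, and the others form $\D_2$. The small part $\D_2$ is used only for a rough density estimate.

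\subsection{Surrogate Set Construction}\label{sec:gen}
Set
\[
j_0=\Bigl\lfloor\frac{\beta}{4d}\log_2n\Bigr\rfloor,\qquad J=\lfloor(1-\beta)\log_2n\rfloor-dj_0 .
\]
In one variable, let $E_l$, $l\ge0$, average a function over dyadic intervals of length $2^{-j_0-l}$, and let $E_{-1}=0$. For $\mathbf j=(l_1,\dots,l_d)\in\mathbb N^d$, with $|\mathbf j|=\sum_il_i$, define
\[
E_{\mathbf j}=\bigotimes_iE_{l_i},\qquad \Delta_{\mathbf j}=\bigotimes_i(E_{l_i}-E_{l_i-1}),\qquad \Pi=\sum_{|\mathbf j|\le J}\Delta_{\mathbf j}.
\]
These operators act separately for each label. The $\Delta_{\mathbf j}$ are mutually orthogonal projections, so $\Pi$ is an orthogonal projection.

For a list $S$, let $E_{\mathbf j}S$ be its histogram on the grid of $E_{\mathbf j}$, that is, the cell count divided by the cell volume. Let $\Pi S=\sum_{|\mathbf j|\le J}\Delta_{\mathbf j}E_{\mathbf j}S$, so that $\int g\,\Pi S=\sum_{z\in S}\Pi g(z)$. The generator has four steps.
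\begin{enumerate}
\item \textbf{Pilot.} Add Laplace noise of scale $2/\epsilon$ to the cell counts of $E_{\mathbf 0}\D_2$. Take the positive part and normalize it to a density $p_0$. If it vanishes, use the uniform density.
\item \textbf{Synopsis.} For each $|\mathbf j|\le J$, add Laplace noise of scale $2(J+1)^d/\epsilon$ to the cell counts of $E_{\mathbf j}\D_1$, obtaining a histogram $H_{\mathbf j}$. Let $H$ be $\sum_{\mathbf j}\Delta_{\mathbf j}H_{\mathbf j}$ plus the constant that makes $\int H=n_1$.
\item \textbf{Bulk.} Draw a list $S$ of $n_1$ independent records from $p_0$, and put $\nu=(n/n_1)H-\Pi S$. Then $\int\nu=n_2$.
\item \textbf{Correction.} Draw $n_2$ further records by rejection sampling. Propose $z\sim p_0$, and accept it with probability $\nu(z)/(2n_2p_0(z))$ clipped to $[1/4,1]$. Output all $n$ records in uniformly random order as $\D'$.
\end{enumerate}
When no clipping occurs, the correction records have density $\nu/n_2$. Their role is to cancel the coarse fluctuations of the bulk and substitute those of the real data. Sampling all records directly from $H$ would superimpose two sampling errors and roughly double the variance of large counts.

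\subsection{Tree Construction}\label{sec:rf}
We run the standard RF on $\D'$, with $M$ trees and maximal depth $h$. A random seed, independent of the data, assigns to each tree a weight vector $w\in\mathbb N^n$. It records a bootstrap sample, or a subsample of any size up to $n$. The seed also assigns candidate features to each node.

A node is a set of indices of positive weight. A split is \emph{admissible} if both children reach a minimum size $k_{\min}\ge1$, measured in weight or in distinct records. Suppose that a node has weight $A$ and class proportions $\theta\in\mathbb R^K$, and that the left child has weight $s$ and class weights $\mathbf c\in\mathbb N^K$. The Gini decrease is $G^2$, where
\begin{equation}\label{eq:gini}
G=\frac{\|U\|}{\sigma},\qquad U=\mathbf c-s\theta,\qquad \sigma=\sqrt{s(A-s)},
\end{equation}
and $\|\cdot\|$ is the Euclidean norm. The tree takes an admissible split of largest $G$ among the candidate features. It places the threshold midway between the two adjacent records. Ties may be broken by any rule based on the seed and on the features and index sets of the tied splits. Growth stops at depth $h$, when there is no admissible split, or by any further rule based on the weights and labels in the node, such as purity.

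\subsection{Prediction}\label{sec:pred}
For a training set $\mathcal S$, let $F(x;\mathcal S)$ list the depths and class weights of the $M$ leaves that contain $x$. The majority vote $f(x;\mathcal S)$ and the usual estimates of class probabilities are functions of $F(x;\mathcal S)$.

The complete SRF uses $\epsilon_n=\min(\epsilon/3,n^{-\kappa})$ and proceeds as follows.
\begin{itemize}
\item Generate $\D'$ with budget $\epsilon_n$, and let $f_1=f(\cdot;\D')$.
\item Let $f_0$ be the dyadic tree whose leaves are cubes of side $2^{-\lfloor(\log_2n)/(2d)\rfloor}$. Label each leaf by its largest class count in $\D$, after adding Laplace noise of scale $2/\epsilon_n$.
\item Subtract the empirical error of $f_0$ on $\D$ from that of $f_1$, and add Laplace noise of scale $2/(n\epsilon_n)$. Return $f_0$ if the result exceeds $3\sqrt{\epsilon_n}$, and $f_1$ otherwise.
\end{itemize}

\section{Accuracy, Consistency and Privacy-Preservation Theorems}
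This section states the results and explains how they fit together. Complete proofs are in the Appendix.

\subsection{Accuracy}
\subsubsection{Preliminaries}

\begin{definition}
The class $\mathcal P(\alpha,L)$ consists of the laws on $\mathcal Z$ whose density satisfies $1/L\le p\le L$ and $|p(x,y)-p(x',y)|\le L\|x-x'\|_\infty^\alpha$.
\end{definition}

Throughout this subsection, $P\in\mathcal P(\alpha,L)$, the generator has budget $\epsilon\ge1/u$, and $n$ is sufficiently large. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le C(\log n)^Cb$. Constants, including the lower bound on $n$, depend only on $\alpha,L,d,K$. A quantity is \emph{negligible} if for each $A$ its absolute value is at most $C_An^{-A}$, with $C_A$ depending only on these parameters and $A$. For a random classifier $f$, let $\err(f)=P(f(X)\ne Y)$ and $\mathcal E(f)=\E\err(f)-\err^*$, where $\err^*$ is the Bayes risk.

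\begin{definition}[Probe test]
A probe is a pair $(j,t)$, where $j\le d$ and $t\in[0,1]$ has at most $\log^3n$ binary digits. Its answer is the set $\{i:X_{ij}\le t\}$. A $q$-probe test sees all labels, makes at most $q$ adaptive probes, and returns an output. It may be randomized, may depend on $P$, and has unlimited computing power.
\end{definition}

\begin{definition}[Regular dataset]
Let $w\in\mathbb N^n$ have total weight $n_w$. A dataset $(z_i)$ is $w$-regular if no two records share a feature value and, for every box $R$,
\begin{equation}\label{eq:reg}
\Bigl|\sum_iw_i\one_R(z_i)-n_wP(R)\Bigr|\le(\log n)^5\bigl(\sqrt{n_wP(R)}+1\bigr).
\end{equation}
Given the seed of a forest, a dataset is regular if it is $w$-regular for the weights of every tree.
\end{definition}

\subsubsection{Sketch Proof of the Accuracy}
The proof has three steps: \textbf{(1)} compare the laws of $\D$ and $\D'$ on a fixed grid, \textbf{(2)} pass to adaptive grids, and \textbf{(3)} recover the prediction of the RF from a small adaptive grid. Step (1) begins with the errors of the generator.

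\begin{lemma}\label{lem:est}
Write $\lambda_R=nP(R)$.
\begin{enumerate}
\item[(a)] Every box satisfies $\|\Pi\one_R\|_\infty\lesssim\rho\sqrt{\lambda_R}$ and $n\int_R(p-\Pi p)\lesssim\rho\sqrt{\lambda_R}$.
\item[(b)] With probability $1-O(e^{-u^3})$, we have $\|p_0/p-1\|_\infty\lesssim\rho$.
\item[(c)] Given such a $p_0$, with probability $1-O(e^{-u^3})$, the noise $\xi=H-\Pi\D_1$ satisfies $\int_R\xi\lesssim u^4\rho\sqrt{\lambda_R}$ for all boxes, and $\|\nu/(n_2p)-1\|_\infty\lesssim u^{-40}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local comparison]\label{lem:local}
Let $R_1,\dots,R_Q$ partition $\mathcal Z$ into $Q\le u$ boxes of positive volume. Let $\pi(\mathbf k)$ and $\pi'(\mathbf k)$ be the probabilities that $\D$ and $\D'$, respectively, have count vector $\mathbf k$ on these boxes. Then, for every $\mathbf k$,
\[
|\pi'(\mathbf k)-\pi(\mathbf k)|\le u^{-1}\pi(\mathbf k)+e^{-u^2}.
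\]
\end{lemma}

\begin{lemma}\label{lem:reg}
Fix $w$ with $n_w\le n$ and $\max_iw_i\le\log^2n$. Both $\D$ and $\D'$ are $w$-regular except with negligible probability.
\end{lemma}

Lemma~\ref{lem:local} controls exact counts with a relative error, even in very small boxes. Relative errors can be summed over the disjoint transcripts of an adaptive test, which gives step (2).

\begin{theorem}\label{th:probe}
If $T$ is a $q$-probe test with $K(q+1)^d\le u$, then for every set $O$ of outputs,
\[
\bigl|\Pr[T(\D')\in O]-\Pr[T(\D)\in O]\bigr|\le 2u^{-1}\Pr[T(\D)\in O]+\text{negligible}.
\]
\end{theorem}

For step (3), we search for the best split by bisection and discard intervals that cannot contain it. The next lemma shows that few intervals survive at each scale, whatever the shape of the population criterion. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$.

\begin{lemma}[Few near-maxima]\label{lem:barrier}
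Let $y_1,\dots,y_m$, with $m\le n$, be independent labels, each taking every value with probability at least $\eta=1/(KL^2)$. Fix integers $1\le w_i\le\log^2n$ and $a\ge1$, a probability vector $\theta$, and numbers $b_r\in[0,\infty]$. Put $U_r=\sum_{i\le r}w_i(e_{y_i}-\theta)$. Cut $\{1,\dots,m\}$ into consecutive blocks of length $\lceil a^2\log^6n\rceil$, the last possibly shorter. The probability that both of the following hold is negligible:
\begin{enumerate}
\item $\|U_r\|\le b_r$ for every $r$;
\item more than $\log^3n$ blocks contain an $r$ with $\|U_r\|\ge b_r-a$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Few probes suffice]\label{lem:sim}
Let $Mh\le n$. For each $x$ there is an $\tO(Mh)$-probe test, using the seed of the forest, with two properties. On every regular dataset $\mathcal S$ it either aborts or returns $F(x;\mathcal S)$. On $\D$ it aborts with negligible probability.
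\end{lemma}

This test is used only in the analysis. Together with Theorem~\ref{th:probe}, it gives our main result.

\begin{theorem}\label{th:main}
Let $P\in\mathcal P(\alpha,L)$, and let $\D'$ be generated with budget $\epsilon\ge n^{-\kappa}$. Consider any forest of Section~\ref{sec:rf} with $Mh\le n^{\kappa/(3d)}$. Uniformly over $x\in[0,1]^d$ and sets $O$,
\begin{equation}\label{eq:main}
\bigl|\Pr[F(x;\D')\in O]-\Pr[F(x;\D)\in O]\bigr|\le2n^{-\kappa}\Pr[F(x;\D)\in O]+\text{negligible}.
\end{equation}
Consequently,
\[
\bigl|\mathcal E(f(\cdot;\D'))-\mathcal E(f(\cdot;\D))\bigr|\le2n^{-\kappa}\,\mathcal E(f(\cdot;\D))+\text{negligible}.
\]
The same comparison holds for the expectation of any loss with values in $[0,1]$ that depends on $x$ and $F(x;\cdot)$. In particular it holds for the mean squared error of the estimated class probabilities.
\end{theorem}

\subsection{Consistency}

\begin{theorem}\label{th:cons}
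Fix $\epsilon>0$, and let $\hat f$ be the SRF. For every law $P$ on $\mathcal Z$, we have $\mathcal E(\hat f)\to0$. If also $P\in\mathcal P(\alpha,L)$ and $Mh\le n^{\kappa/(3d)}$, then, once $n^{-\kappa}\le\epsilon/3$,
\[
\mathcal E(\hat f)\le(1+2n^{-\kappa})\,\mathcal E(f(\cdot;\D))+\text{negligible}.
\]
\end{theorem}

\subsection{Privacy-Preservation}
Privacy requires no assumption on the data.

\begin{theorem}\label{th:priv}
For all $n\ge2$ and $\epsilon>0$, the generator is $\epsilon$-differentially private, and so is the SRF for any $M$ and $h$. For fixed $d$ and $K$, the generator uses $O(n\log^dn)$ expected arithmetic operations and random draws.
\end{theorem}

The remaining work of the SRF consists of training one standard RF, building one histogram, and evaluating both on $\D$.

\section{Scope of the Results}
The results are asymptotic in fixed dimension. We have not optimized the exponents. The error bounds become informative only at sample sizes far beyond practice, and we report no experiments.

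The depth limit is polynomial in $n$, but a fully grown tree may exceed it. For forests with no depth limit, \eqref{eq:main} holds after adding twice the probability that some path to $x$ in the real forest reaches depth $h$. This follows by applying \eqref{eq:main} to the truncated forest, whose output records whether that happened. We do not bound this probability.

Some regularity of $P$ is necessary, for any private method.

\begin{proposition}\label{prop:nec}
Let $4/n\le\epsilon\le1$. There are two laws with $d=1$, $K=2$ and uniform $X$ for which the bootstrap RF with $k_{\min}=1$, grown until its leaves are pure, has excess risk $O(1/n)$. Every $\epsilon$-differentially private classifier has excess risk at least $1/(2e\epsilon n)$ on one of them.
\end{proposition}

\section{Conclusion}
Consistency, privacy and the accuracy of the standard RF are asymptotically compatible, with the same number of records and near-linear additional work. Exact greedy splitting uses so few features of a noisy sample that a private sample can stand in for it. It remains open whether the same holds for continuous responses, for unrestricted depth, or in growing dimension.

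\section{Broader Impact}
A private surrogate set lets analysts use existing forest software without further access to sensitive records. Our guarantees do not establish accuracy at practical sample sizes or for small subpopulations. The privacy proof assumes exact arithmetic, so an implementation would need secure noise generation.

\begin{thebibliography}{99}
\small
\bibitem{breiman} L. Breiman. Random forests. \emph{Machine Learning}, 2001.
\bibitem{bdl} G. Biau, L. Devroye, G. Lugosi. Consistency of random forests and other averaging classifiers. \emph{JMLR}, 2008.
\bibitem{mrf} Y. Li, J. Bai, J. Li, Y. Xue, Y. Jiang, C. Li, S. Xia. Multinomial random forest: toward consistency and privacy-preservation. arXiv:1903.04003.
\bibitem{denil} M. Denil, D. Matheson, N. de Freitas. Narrowing the gap: random forests in theory and in practice. \emph{ICML}, 2014.
\bibitem{brf} Y. Wang, S.-T. Xia, Q. Tang, J. Wu, X. Zhu. A novel consistent random forest framework: Bernoulli random forests. \emph{IEEE TNNLS}, 2018.
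\bibitem{sbv} E. Scornet, G. Biau, J.-P. Vert. Consistency of random forests. \emph{Annals of Statistics}, 2015.
\bibitem{kt} J. Klusowski, P. Tian. Large scale prediction with decision trees. \emph{JASA}, 2024.
\bibitem{chi} C.-M. Chi, P. Vossler, Y. Fan, J. Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 2022.
\bibitem{csw} D. Chetverikov, A. Shaikh, D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569.
\bibitem{fs} A. Friedman, A. Schuster. Data mining with differential privacy. \emph{KDD}, 2010.
\bibitem{jpw} G. Jagannathan, K. Pillaipakkamnatt, R. Wright. A practical differentially private random decision tree classifier. \emph{Transactions on Data Privacy}, 2012.
\bibitem{wdb} K. Wang, T. Dick, M.-F. Balcan. Scalable and provably accurate algorithms for differentially private distributed decision tree learning. Preprint, 2020.
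\bibitem{lumber} C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.
\bibitem{bb} T. Berrett, C. Butucea. Classification under local differential privacy. arXiv:1912.04629.
\bibitem{nrs} K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem{smith} A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}, 2011.
\bibitem{lrss} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.
\bibitem{blms} G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
\bibitem{btt} R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. \emph{NeurIPS}, 2018.
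\bibitem{afzali} M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
\bibitem{wz} L. Wasserman, S. Zhou. A statistical framework for differential privacy. \emph{JASA}, 2010.
\bibitem{xwg} X. Xiao, G. Wang, J. Gehrke. Differential privacy via wavelet transforms. \emph{IEEE TKDE}, 2011.
\bibitem{awan} J. Awan, Z. Cai. One step to efficient synthetic data. arXiv:2006.02397.
\bibitem{amplify} B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem{patarin} J. Patarin. The ``coefficients H'' technique. \emph{Selected Areas in Cryptography}, 2008.
\bibitem{gvm} J.-B. Grill, M. Valko, R. Munos. Optimistic optimization of a Brownian. \emph{NeurIPS}, 2018.
\bibitem{bv} R. Beier, B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 2006.
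\bibitem{dfh} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Omitted Proofs}

We use $\beta\le1/4$, which gives $\rho\ge n^{-\beta/4}$. We also use $n_2\asymp nu^{-6}$, $2^{dj_0}\asymp n^{\beta/4}$ and $2^{-J}\asymp n^{5\beta/4-1}$. The smallest cell volume in the synopsis is $v=2^{-dj_0-J}\asymp n^{\beta-1}$.

\subsection{The Proof of Lemma \ref{lem:est}}
\begin{proof}
(a) The operator $\Pi$ is a signed sum of $\tO(1)$ averaging operators, with cells of volume at least $v$. Its kernel is therefore $\tO(1/v)$, and its operator norms on $L^1$ and $L^\infty$ are $\tO(1)$. Hence
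\[
\|\Pi\one_R\|_\infty\lesssim\min(1,|R|/v)\lesssim\sqrt{\lambda_Rn^{-\beta}}\le\rho\sqrt{\lambda_R}.
\]
For an interval $I$ and $l\ge1$, the function $(E_l-E_{l-1})\one_I$ is bounded by one and supported on at most two cells of $E_{l-1}$. Thus
\begin{equation}\label{eq:haar}
\|\Delta_{\mathbf j}\one_R\|_1\le4^d2^{-|\mathbf j|}.
\end{equation}
Summing over $|\mathbf j|>J$, and also using the $L^1$ norm of $\Pi$, gives $\|\one_R-\Pi\one_R\|_1\lesssim\min(|R|,2^{-J})$.

Let $\bar p=E_{(l,\dots,l)}p$ with $l=\lfloor J/d\rfloor$. Then $\Pi\bar p=\bar p$, and the H\"older condition gives $\|p-\bar p\|_\infty\lesssim v^{\alpha/d}\lesssim n^{-3\beta}$. It follows that $\|p-\Pi p\|_\infty\lesssim\rho$ and
\[
n\int_R(p-\Pi p)=n\int(\one_R-\Pi\one_R)(p-\bar p)\lesssim n^{-3\beta}\sqrt{\lambda_R\,n^{5\beta/4}}\le\rho\sqrt{\lambda_R}.
\]

(b) Each pilot cell has expected count at least $n^{3/4}$. By the Bernstein and Laplace tail bounds, with probability $1-O(e^{-u^3})$ all noisy counts have relative error $\tO(u^{3/2}n^{-3/8}+u^4n^{-3/4})=\tO(\rho)$. The oscillation of $p$ on a pilot cell is $O(2^{-\alpha j_0})=O(\rho)$. Normalization preserves these relative errors up to a constant.

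(c) There are $\tO(n)$ Laplace variables in the synopsis, each of scale $\tO(u)$. With probability $1-e^{-u^3}$ they are all $\tO(u^4)$. The noise in $H_{\mathbf j}$ is then uniformly $\tO(u^42^{dj_0+|\mathbf j|})$, and the normalizing constant in $H$ is $\tO(u^42^{dj_0})$. So $\|\xi\|_\infty\lesssim u^4/v$. Since $\Delta_{\mathbf j}$ is self-adjoint, \eqref{eq:haar} also gives $\int_R\xi\lesssim u^42^{dj_0}$. Together,
\[
\int_R\xi\lesssim u^4\min(\lambda_Rn^{-\beta},n^{\beta/4})\le u^4n^{-3\beta/8}\sqrt{\lambda_R}\le u^4\rho\sqrt{\lambda_R}.
\]
At a fixed point, $\Pi\D_1$ and $\Pi S$ are sums of $n_1$ independent variables whose sizes and variances are $\tO(1/v)$. Their means are $n_1\Pi p$ and $n_1p_0$. All these functions are constant on a common grid of at most $Kn^d$ cells. By Bernstein's inequality and a union bound, both deviations are uniformly
\[
\tO\bigl(\sqrt{nu^3/v}+u^3/v\bigr)=\tO(u^3\rho n)
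\]
with probability $1-O(e^{-u^3})$. Since $\|n\Pi p-n_1p_0-n_2p\|_\infty\lesssim\rho n$, we obtain $\|\nu-n_2p\|_\infty\lesssim u^4\rho n$. Dividing by $n_2p$ finishes the proof.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:local}}
\begin{proof}
For nonnegative quantities, write $a\approx b$ if $|a-b|\le\tO(u^{-2})b+e^{-cu^3}$ for a constant $c>0$. This relation is symmetric and can be chained a bounded number of times. It is preserved by averaging and by multiplication by a factor at most $n$. It suffices to prove $\pi'(\mathbf k)\approx\pi(\mathbf k)$ when $\sum_ik_i=n$, conditionally on a pilot that satisfies Lemma~\ref{lem:est}(b). Given the pilot, $S$, $\D_1$ and $\xi$ are independent.

Put $\lambda_i=nP(R_i)$, $\mu_i=n_2P(R_i)$ and $\nu_i=\int_{R_i}\nu$. On the event of Lemma~\ref{lem:est}(c), no clipping occurs and $\nu_i=\mu_i(1+\tO(u^{-40}))$. Let $\Poi(k;\mu)$ be the Poisson mass function, which is zero for $k<0$. On that event, the conditional probability of the counts $\mathbf k$ given $S,\D_1,\xi$ is the multinomial probability
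\begin{equation}\label{eq:syn}
c_n\prod_i\Poi(k_i-S(R_i);\nu_i),\qquad c_n=1/\Poi(n_2;n_2)\le n.
\end{equation}
For the real data, with $S^*\sim P^{n_1}$,
\begin{equation}\label{eq:real}
\pi(\mathbf k)=c_n\,\E\prod_i\Poi(k_i-S^*(R_i);\mu_i).
\end{equation}

\emph{Step 1: small cells.} Call $R_i$ small if $\lambda_i\le u^{36}$, and large otherwise. The union $\Omega$ of the small cells satisfies $nP(\Omega)\le u^{37}$. Before shuffling, each synthetic record has conditional density at most $4p_0\le8p$ given the earlier ones. If $k_i>u^{37}$ for a small cell, Chernoff's bound therefore makes both probabilities at most $e^{-u^3}$. We may assume that $k_i\le u^{37}$ for all small cells.

Replacing $\nu_i$ by $\mu_i$ in all small-cell factors of \eqref{eq:syn} then changes the product by a factor $1+\tO(u\cdot u^{37}\cdot u^{-40})=1+\tO(u^{-2})$.

The \emph{pattern} of a list of $n_1$ records specifies which of them lie in each small cell. Only patterns with $n_\Omega\le u^{38}$ records in $\Omega$ contribute to \eqref{eq:syn} or \eqref{eq:real}. The probabilities of such a pattern for $S$ and for $S^*$ have ratio
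\[
(1+\tO(\rho))^{n_\Omega}\Bigl(\frac{1-\int_\Omega p_0}{1-\int_\Omega p}\Bigr)^{n_1-n_\Omega}=1+\tO(u^{38}\rho).
\]
Given the pattern, let $m=n_1-n_\Omega$. The remaining records $z'_1,\dots,z'_m$ of $S$ are i.i.d.\ from $p_0$ conditioned on $\Omega^c$. The remaining records $z^*_1,\dots,z^*_m$ of $S^*$ are i.i.d.\ from $p$ conditioned on $\Omega^c$.

\emph{Step 2: large cells.} Here $\mu_i\ge u^{30}$. Define vectors, indexed by the large cells, by
\[
V_i=\frac{S(R_i)+\nu_i-k_i}{\sqrt{\mu_i}},\qquad V_i^*=\frac{S^*(R_i)+\mu_i-k_i}{\sqrt{\mu_i}},
\]
and let $\phi(y)=e^{-\|y\|^2/2}$. For $\mu\ge u^{30}/2$ and $t=(k-\mu)/\sqrt\mu$, Stirling's formula gives
\[
\Poi(k;\mu)=(2\pi\mu)^{-1/2}e^{-t^2/2}\bigl(1+O(u^{-9})\bigr)\qquad\text{if }|t|\le u^2.
\]
If $|t|>u^2$, both the mass and its Gaussian approximation are at most $e^{-u^4/4}$. Replacing the variance $\nu_i$ by $\mu_i$ costs a further factor $1+\tO(u^{-36})$ in the first case. Hence the large-cell products in \eqref{eq:syn} and \eqref{eq:real} are $\approx c'\phi(V)$ and $\approx c'\phi(V^*)$, with the same constant $c'\le1$.

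Let $g=(\one_{R_i}/\sqrt{\mu_i})_{i\text{ large}}$ and $\bar k=(k_i/\sqrt{\mu_i})_{i\text{ large}}$. By Lemma~\ref{lem:est}(a),
\begin{equation}\label{eq:g}
\|g(z)\|\le u^{-15},\qquad\|\Pi g_i\|_\infty\lesssim u^{-47},\qquad\|\Pi g_i\|_2^2+\|g_i-\Pi g_i\|_2^2=\|g_i\|_2^2\lesssim u^6/n.
\end{equation}
The definition of $\nu$ gives
\[
V=-\bar k+\sum_{z\in S}(g-\Pi g)(z)+\frac n{n_1}\sum_{z\in\D_1}\Pi g(z)+\frac n{n_1}\int g\,\xi .
\]
Let $z_1,\dots,z_m$ be the first $m$ records of $\D_1$, and put
\[
V^\circ=-\bar k+\sum_{l=1}^m\Bigl[(g-\Pi g)(z'_l)+\frac n{n_1}\Pi g(z_l)\Bigr].
\]
Since $g=0$ on $\Omega$, each coordinate of $V-V^\circ$ is $\tO((u^{38}+u^4)u^{-47})$. Thus $\|V-V^\circ\|\lesssim u^{-8}$. Treating the cases $\|V\|\le u^2$ and $\|V\|>u^2$ separately gives $\phi(V)\approx\phi(V^\circ)$.

After these replacements the expression \eqref{eq:syn} lies in $[0,c_n]$, so we may drop the restriction to the event of Lemma~\ref{lem:est}(c). It remains to show that, given each contributing pattern,
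\begin{equation}\label{eq:goal}
\E\phi(V^\circ)\approx\E\phi(V^*).
\end{equation}

\emph{Step 3: means and covariances.} The pilot is constant on the cells of $E_{\mathbf 0}$. Hence $\Pi p_0=p_0$, and $\Pi$ commutes with multiplication by $p_0$. In particular $\int(g_i-\Pi g_i)p_0=0$. Removing $\Omega$ from this integral gives
\[
m\,\E(g_i-\Pi g_i)(z'_1)\lesssim u^{37}u^{-47}.
\]
By Lemma~\ref{lem:est}(a), $n\E\Pi g_i(z_1)=\lambda_i/\sqrt{\mu_i}+\tO(u^{-47})$. Both $m/n_1$ and $1-P(\Omega)$ equal $1+O(u^{38}/n)$, and $\lambda_i/\sqrt{\mu_i}\le u^3\sqrt n$. Therefore $\E V_i^\circ$ and $\E V_i^*$ both equal $(\lambda_i-k_i)/\sqrt{\mu_i}+\tO(u^{-9})$, and
\begin{equation}\label{eq:mean}
\|\E V^\circ-\E V^*\|\lesssim u^{-8}.
\end{equation}

Let $\Sigma_1$ and $\Sigma_2$ be $m$ times the covariance matrices of $\Pi g$ and $g-\Pi g$ under $p_0$. By the commutation property, $\Pi$ is also an orthogonal projection in $L^2(p_0)$, and it fixes constants. So $m$ times the covariance matrix of $g$ under $p_0$ is $\Sigma_1+\Sigma_2$.

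The densities of $z_1,z'_1,z^*_1$ equal $p_0(1+\tO(\rho))$ off $\Omega$ and are $O(p_0)$ on $\Omega$. By \eqref{eq:g} and the Cauchy--Schwarz inequality, using them in place of $p_0$ changes each entry of these three matrices by $\tO(u^6\rho+u^{37}u^{-94})=\tO(u^{-44})$. The covariance matrices of $V^\circ$ and $V^*$ thus satisfy, in operator norm,
\[
\Sigma^\circ=(n/n_1)^2\Sigma_1+\Sigma_2+\tO(u^{-43}),\qquad\Sigma^*=\Sigma_1+\Sigma_2+\tO(u^{-43}).
\]
As $\Sigma_1$ and $\Sigma_2$ are positive semidefinite, there is $\delta=O(u^{-6})$ with
\begin{equation}\label{eq:cov}
(1-\delta)(I+\Sigma^*)\preceq I+\Sigma^\circ\preceq(1+\delta)(I+\Sigma^*).
\end{equation}

\emph{Step 4: Gaussian replacement with relative error.} By \eqref{eq:g}, each of $V^\circ$ and $V^*$ is its mean plus $m$ independent copies of a centered vector $Z$ with $\|Z\|\lesssim u^{-15}$ and $m\E\|Z\|^2\lesssim u^7$. We apply Lindeberg's method to $\psi=\phi+e^{-u^4}$. Considering $\|y\|\le2u^2$ and $\|y\|>2u^2$ separately shows that
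\[
\|\nabla\log\psi\|\le2u^2,\qquad\|D^3\psi\|\le Cu^6\psi .
\]
The remainder of the second-order Taylor expansion of $\psi(y+z)$ about $y$ is therefore at most $Cu^6\|z\|^3e^{2u^2\|z\|}\psi(y)$.

Let $\Gamma$ be a centered Gaussian vector with the covariance of $Z$. Its norm is subgaussian on the scale $(\E\|Z\|^2)^{1/2}\lesssim u^{-15}$. So both $\E\|Z\|^3e^{2u^2\|Z\|}$ and $\E\|\Gamma\|^3e^{2u^2\|\Gamma\|}$ are $\tO(u^{-8}/m)$. For any independent vector $W$, it follows that
\[
|\E\psi(W+Z)-\E\psi(W+\Gamma)|\lesssim\frac{u^{-2}}m\E\psi(W)\lesssim\frac{u^{-2}}m\E\psi(W+Z).
\]
Replacing all $m$ summands changes the expectation of $\psi$ by a factor $1+\tO(u^{-2})$. Evaluating the Gaussian integral gives, for either vector, with mean $b$ and covariance $\Sigma$,
\[
\E\phi\approx\det(I+\Sigma)^{-1/2}\exp\bigl(-\tfrac12b^\top(I+\Sigma)^{-1}b\bigr).
\]
By \eqref{eq:cov}, the two determinants have ratio $1+O(u^{-5})$. If the quadratic form for $V^*$ is at most $u^4$, then \eqref{eq:mean} and \eqref{eq:cov} show that the two forms differ by $\tO(u^{-2})$. Otherwise both exponentials are at most $e^{-u^4/3}$. This proves \eqref{eq:goal}.
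\end{proof}

\subsection{The Proof of Lemma \ref{lem:reg}}
\begin{proof}
For a fixed box, the weighted count in $\D$ has variance at most $n_wP(R)\log^2n$ and summands at most $\log^2n$. By Bernstein's inequality, \eqref{eq:reg} holds with $(\log n)^4$ in place of $(\log n)^5$, except with negligible probability.

The box belongs to a partition into $Q\le K3^d$ boxes. Both $\D$ and $\D'$ are exchangeable, so given the counts, the assignment of indices to these boxes is uniform for both. By Lemma~\ref{lem:local}, the failure probability for $\D'$ is at most twice that for $\D$ plus $(n+1)^Qe^{-u^2}$.

Take a union bound over the polynomially many boxes whose endpoints are multiples of $1/n$. Every box lies between two of these, the inner one possibly empty, whose expected weights differ by $O(1)$. This gives \eqref{eq:reg} for all boxes. Feature values are almost surely distinct, since each record is drawn from a conditional density.
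\end{proof}

\subsection{The Proof of Theorem \ref{th:probe}}
\begin{proof}
Fix the randomness of $T$. A complete transcript lists the labels, the probes and their answers. Its probes and the labels partition $\mathcal Z$ into at most $K(q+1)^d\le u$ boxes. The transcript occurs exactly when every record lies in a prescribed one of these boxes. Let $\mathbf k$ be the resulting counts. By exchangeability, the probabilities of the transcript under $\D$ and $\D'$ are $\pi(\mathbf k)$ and $\pi'(\mathbf k)$ divided by the same multinomial coefficient.

Call the transcript typical if these counts satisfy \eqref{eq:reg} with unit weights. By Lemma~\ref{lem:reg}, the other transcripts have negligible total probability under both laws.

For a typical transcript we claim that $-\log\Poi(k_i;\lambda_i)\lesssim1$ in every box, where $\lambda_i=nP(R_i)$. If $\lambda_i\ge1$, this follows from the bound $(k_i-\lambda_i)^2/\lambda_i+O(\log n)$. If $\lambda_i<1$, then $k_i\lesssim1$, and the limit on binary digits gives $\log(1/\lambda_i)\lesssim1$. Hence
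\[
\pi(\mathbf k)\ge\prod_i\Poi(k_i;\lambda_i)\ge e^{-\tO(u)}\ge ue^{-u^2}.
\]
Lemma~\ref{lem:local} now gives $|\pi'(\mathbf k)/\pi(\mathbf k)-1|\le2/u$. Distinct transcripts are disjoint events, so we may sum over those with output in $O$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:barrier}}
\begin{proof}
We first show that the sum over a block can be shifted at bounded cost. Consider a block of full length, with $Z=\sum_iw_ie_{y_i}$ summed over that block. Let $\bar w$ be its most frequent weight, and let $a'=\lceil\sqrt K(a+1)\rceil$. For distinct labels $c,c'$ and every set $O$, we claim that
\begin{equation}\label{eq:shift}
\Pr[Z+a'\bar w(e_c-e_{c'})\in O]\le2\Pr[Z\in O]+n^{-2}.
\end{equation}
Each label can be generated by a mixture that, with probability $2\eta$, makes a fair choice between $c$ and $c'$. At least $a^2\log^4n$ indices of the block have weight $\bar w$. Except with negligible probability, some number $N\ge\eta a^2\log^4n$ of them make the fair choice. Condition on which indices these are and on all other labels. Then $Z$ is a constant plus $B\bar w(e_c-e_{c'})$, with $B\sim\mathrm{Bin}(N,1/2)$.

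Except with negligible probability, $B$ takes a value $k$ with $|k-N/2|\le\sqrt N\log n$. For such $k$,
\[
\frac{\Pr[B=k+a']}{\Pr[B=k]}=\prod_{i=0}^{a'-1}\frac{N-k-i}{k+i+1}\ge\exp\Bigl(-\frac{Ca'(\sqrt N\log n+a')}N\Bigr)\ge\frac12 .
\]
This proves \eqref{eq:shift}.

Call a block \emph{visited} if it contains an $r$ with $\|U_r\|\ge b_r-a$, and \emph{crossed} if it contains an $r$ with $\|U_r\|>b_r$. The coordinates of $U_r$ sum to zero. Choosing $c$ and $c'$ as a largest and a smallest coordinate therefore gives, by convexity of the norm,
\[
\|U_r+t(e_c-e_{c'})\|\ge\|U_r\|+t/\sqrt K\qquad(t\ge0).
\]
So if block $i$ is visited, one of the shifts in \eqref{eq:shift}, applied to block $i-1$, makes block $i$ crossed.

Let $\mathcal A_i$ be the event that none of the first $i$ blocks is crossed. Condition on the labels in the first $i_0\ge0$ blocks. For $i\ge i_0+2$, apply \eqref{eq:shift} conditionally on all labels outside block $i-1$. This gives
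\[
\Pr[\mathcal A_{i-2},\ i\text{ visited}]\le K^2\bigl(2\Pr[\mathcal A_{i-2},\ i\text{ crossed}]+n^{-2}\bigr).
\]
The event on the right forces the first crossed block to be $i-1$ or $i$, so it holds for at most two values of $i$. The conditional expected number of visited blocks $i>i_0$ for which $\mathcal A_i$ holds is thus at most $1+5K^2\le6K^2$.

By Markov's inequality, after any history the chance of $12K^2$ further such blocks is at most $1/2$. Restarting after each group of $12K^2$, the chance of at least $12K^2t$ such blocks is at most $2^{-t}$. Take $t=\lfloor\log^3n/(12K^2)\rfloor$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:sim}}
\begin{proof}
The test aborts if some weight exceeds $\log^2n$, which has negligible probability. It also aborts if it exceeds its budget of probes or digits. Fix the seed. Call a dataset \emph{compatible} if it is regular and agrees with the labels and all answers received so far. A regular input is always compatible.

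\emph{Step 1: the test.} In each tree the test follows the path to $x$. It maintains a rectangle $B\subset[0,1]^d$ such that the current node consists of the records of positive weight in $B$. Every face of $B$ is a probed threshold or a face of the cube, so the node is the same in all compatible datasets. In particular $A$ and $\theta$ in \eqref{eq:gini} are known.

Fix a node and a feature $j$. The \emph{position} $r(t)$ of a threshold $t$ is the number of records in the node with $j$th feature at most $t$. The following properties are monotone in $t$: the left child is large enough, the right child is large enough, $s\ge2^i$, and $A-s\ge2^i$, for $0\le i\le\log_2n$. For each property that changes, bisect until the change is enclosed by two probes with exactly one record of the node between them.

This divides the admissible positions into $O(\log n)$ \emph{runs}. The end positions of each run are realized by probed thresholds $t'\le t''$. Between these thresholds, in every compatible dataset, all splits are admissible and each of $s$ and $A-s$ varies by a factor of at most two.

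We search each run separately. A split is \emph{inside} an interval if the interval contains the $j$th features of records from both of its children. An interval is \emph{live} if, for some compatible dataset, a split that maximizes $G$ over the run is inside it. Start with the single candidate $(t',t'']$. In each round, discard the candidates that are not live, probe the midpoints of the others, and take their halves as the next candidates. Stop when none remain.

A split inside an interval is either induced by its midpoint or inside one of its halves. The following invariant therefore holds:
\begin{quote}
In every compatible dataset, each maximizer over the run is induced by a probed threshold or is inside a current candidate.
\end{quote}
At termination, all maximizers of a regular input are induced by probed thresholds, where $G$ is known exactly. Comparing runs and features gives the split that the forest chooses, including in the case of ties. Both children are again described by rectangles with probed faces.

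To find the child that contains $x$, the test locates the two feature values adjacent to the split by bisection, until the comparison of their midpoint with $x_j$ is determined. Stopping rules use only known quantities. So on a regular input, the test returns $F(x;\cdot)$ unless it aborts.

\emph{Step 2: a good event for real data.} Except with negligible probability, $\D$ has three properties.
\begin{enumerate}
\item[(i)] It is regular. This follows from Lemma~\ref{lem:reg}.
\item[(ii)] All numbers $|X_{ij}-X_{i'j}|$ and $|(X_{ij}+X_{i'j})/2-x_j|$, for $i\ne i'$, are at least $2^{-\log^2n}$. This follows from the upper bound on the density.
\item[(iii)] Take any tree, rectangle, feature, range of admissible positions and integer $1\le a\le n^2$. Let $z$ be the maximum of $\|U_r\|/\sigma_r$ over the range. The positions in the range with $\|U_r\|\ge z\sigma_r-a$ lie in at most $\log^3n$ blocks of length $\lceil a^2\log^6n\rceil$.
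\end{enumerate}
To prove (iii), condition on all features. The labels are then independent, with class probabilities at least $\eta$. Rectangles cut out $O(n^{2d})$ distinct index sets, and for each of them the order of the records and the numbers $\sigma_r$ are fixed. The pair $(\theta,z)$ is determined by two vectors in $\{0,\dots,n\}^K$, namely the class weights of the node and of a best left child. For each possible pair, apply Lemma~\ref{lem:barrier} with $b_r=z\sigma_r$ in the range and $b_r=\infty$ elsewhere. There are polynomially many choices in total, so a union bound proves (iii). Because (iii) covers all rectangles, it applies to nodes that were chosen using the labels.

\emph{Step 3: the number of probes.} Assume (i)--(iii). By (ii), each bisection and each search ends within $O(\log^2n)$ rounds, and all probes have $O(\log^2n)$ digits. It remains to show that a round has $\tO(1)$ live candidates.

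The candidates of a round have equal length and lie within the $j$th side of $B$. They therefore cut slabs of a common volume $\omega$ from $B$. Put $\ell=1+n_w\omega$. Let $t$ lie in a candidate $(t_1,t_2]$. Since $t_1$ has been probed, two compatible datasets have the same left class weights at $t_1$. Apply \eqref{eq:reg} to the part of $B$ between $t_1$ and $t$, for each label. It shows that their left class weights at $t$ differ by $\tO(\sqrt\ell)$.

Let $\sigma_0$ be the value of $\sigma$ at $t'$. Throughout the run, $\sigma_0/2\le\sigma\le2\sigma_0$ and
\[
\|U\|\le\sqrt2\min(s,A-s)\le2\sqrt2\,\sigma^2/A,\qquad\Bigl|\frac{d}{ds}\frac1\sigma\Bigr|\le\frac A{2\sigma^3}.
\]
Thus $G$ is $O(1/\sigma_0)$-Lipschitz in the left class weights. The values of $G(t)$ in two compatible datasets consequently differ by at most some $\zeta=\tO(\sqrt\ell/\sigma_0)$, for every $t$ in every candidate.

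Let $z$ be the maximum of $G$ over the run in $\D$. By the invariant, it is attained at a probed threshold or in a candidate. Every compatible dataset therefore has maximum at least $z-\zeta$. A live candidate contains a maximizing threshold $t$ of some compatible dataset, so $G(t)\ge z-2\zeta$ in $\D$. At $r=r(t)$ this gives
\[
\|U_r\|\ge z\sigma_r-a,\qquad a=\lceil4\zeta\sigma_0\rceil=\tO(\sqrt\ell).
\]
By (iii), the range $[r(t_1),r(t_2)]$ of every live candidate meets one of at most $\log^3n$ blocks, each of length $\tO(\ell)$.

Each live candidate holds at least $\ell/\tO(1)$ records of the node. If $n_w\omega\ge\log^{11}n$, this follows from \eqref{eq:reg}, the bound $p\ge1/L$ and the bound on the weights. Otherwise $\ell\lesssim1$, and a live candidate holds at least two records by definition. The ranges of distinct candidates overlap only at endpoints. So each block meets $\tO(1)$ live candidates, as required.

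Summing over rounds, runs, features and at most $Mh$ nodes gives $\tO(Mh)$ probes. We take this bound as the budget of the test.
\end{proof}

\subsection{The Proof of Theorem \ref{th:main}}
\begin{proof}
Let $T$ be the test of Lemma~\ref{lem:sim}. It makes $q=\tO(u^{1/(3d)})$ probes, so $K(q+1)^d\le u$ and Theorem~\ref{th:probe} applies. Since $T$ aborts on $\D$ with negligible probability, that theorem shows that the same is true on $\D'$. By Lemma~\ref{lem:reg}, applied conditionally on the seed, both datasets are regular except with negligible probability. Hence $T(\D)=F(x;\D)$ and $T(\D')=F(x;\D')$ except with negligible probability. A second application of Theorem~\ref{th:probe} gives \eqref{eq:main}.

For a loss with values in $[0,1]$, apply \eqref{eq:main} to the event that the loss exceeds $t$. Then integrate over $t\in[0,1]$ and over $x$. For excess risk, the loss of predicting $y$ at $x$ is $\max_cP(Y=c\mid x)-P(Y=y\mid x)$.
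\end{proof}

\subsection{The Proof of Theorem \ref{th:cons}}
\begin{proof}
For large $n$ we have $\epsilon_n=n^{-\kappa}$. Put $\tau=\sqrt{\epsilon_n}$. Each $f_i$ is $\epsilon_n$-differentially private, as shown in the proof of Theorem~\ref{th:priv}. Replacing all $n$ records one at a time shows that the joint law of $(\D,f_i)$ is at most $e^{n\epsilon_n}$ times the product of its marginals. By Hoeffding's inequality, the empirical error of $f_i$ differs from $\err(f_i)$ by more than $\tau$ with probability at most $2e^{n\epsilon_n-2n\tau^2}=2e^{-n\epsilon_n}$. The comparison noise exceeds $\tau$ in absolute value with probability $e^{-n\epsilon_n\tau/2}$.

Outside these events, the noisy difference is within $3\tau$ of $\err(f_1)-\err(f_0)$. Thus, for every $P$, except with negligible probability,
\[
\err(\hat f)\le\min\bigl(\err(f_1),\ \err(f_0)+6\tau\bigr).
\]
The first bound and Theorem~\ref{th:main} give the comparison with the RF.

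For consistency, let $\err_n^*$ be the smallest risk of a classifier that is constant on the leaves of $f_0$. These dyadic partitions are nested and generate the Borel sets, so $\err_n^*\to\err^*$ by martingale convergence. The difference $\err(f_0)-\err_n^*$ is at most the sum, over leaves and labels, of the absolute errors in the noisy cell frequencies. There are at most $K\sqrt n$ terms. By the Cauchy--Schwarz inequality, the expected sum is at most $\sqrt K\,n^{-1/4}+2K/(\epsilon_n\sqrt n)$, which tends to zero.
\end{proof}

\subsection{The Proof of Theorem \ref{th:priv}}
\begin{proof}
Replacing a record of $\D_2$ changes the pilot counts by at most $2$ in $\ell_1$ norm. Replacing a record of $\D_1$ changes the synopsis counts by at most $2(J+1)^d$ in total. Each record belongs to only one part, so the noisy counts are jointly $\epsilon$-differentially private. The rest of the generator, and the training of the forest, use the data only through these counts.

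In the SRF, the tree $f_0$ and the comparison are Laplace mechanisms with sensitivities $2$ and $2/n$. The three stages compose to a budget of $3\epsilon_n\le\epsilon$.

There are $O(\log^dn)$ histograms for each of $\D_1$ and $S$. Each has $O(n)$ cells and takes $O(n)$ operations to build. Evaluating $\Delta_{\mathbf j}$ of such a histogram at a point reads at most $2^d$ cells, so evaluating $\nu$ costs $O(\log^dn)$. A draw from $p_0$ costs $O(\log n)$, and each correction record needs at most four proposals in expectation.
\end{proof}

\subsection{The Proof of Proposition \ref{prop:nec}}
\begin{proof}
Let $\delta=1/(\epsilon n)\le1/4$. Let $Y=1$ if $X\le t$ and $Y=2$ otherwise, where $t=1/2$ or $t=1/2+\delta$. A tree errs only in the gap of its bootstrap sample that contains $t$. This gap has expected length $O(1/n)$, because the sample has at least $n/2$ distinct records except with exponentially small probability. A majority vote errs only where at least half of the trees do, so its risk is also $O(1/n)$.

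Couple the two datasets by using the same features. They differ in $N\sim\mathrm{Bin}(n,\delta)$ records. For $x\in(1/2,1/2+\delta)$, the two laws have opposite correct labels. By privacy, the two conditional error probabilities at $x$ sum to at least $e^{-\epsilon N}$. Jensen's inequality gives $\E e^{-\epsilon N}\ge e^{-1}$. Integrating over $x$, the two excess risks sum to at least $\delta/e$.
\end{proof}

\end{document}
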